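# Which Unitarily Invariant Norms Make the Least-Change Method Superlinear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenstadt derived variable-metric formulas from the smallest symmetric correction, in a weighted Euclidean norm, that satisfies the secant condition. We ask which other unitarily invariant norms can serve. Each has a smallest correction of rank at most two in a prescribed plane, and we use that correction. Let the weight be fixed, let the steps be unit steps or exact line searches, and let the Hessian be positive definite and Lipschitz near the minimizer. Then every such norm gives local linear convergence. The convergence is Q-superlinear if the norm, as a function of two singular values, is differentiable at $(1,1)$. In three or more variables this condition is also necessary for superlinear convergence on all such problems. Thus every Schatten norm with $p<\infty$ succeeds, while the spectral norm fails, as does the Euclidean norm plus any positive multiple of the spectral norm. The proof rests on an inequality of Pythagorean type for the trace norm of the error. For Greenstadt's variable weight $M=H$, local superlinear convergence is proved for the Schatten norms with $1<p<\infty$.

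**1. The Least-Change Method.** A variable-metric method for minimizing a function $f$ of $N\ge2$ variables keeps a symmetric estimate $H_k$ of the inverse Hessian, and takes the steps

$$s_k=-H_kg_k,\qquad \sigma_k=\alpha_ks_k,\qquad x_{k+1}=x_k+\sigma_k, \tag{1-1}$$

where $g_k=\nabla f(x_k)$. It then forms $y_k=g_{k+1}-g_k$ and corrects the estimate so that the secant (or DFP) condition $H_{k+1}y_k=\sigma_k$ holds:

$$H_{k+1}=H_k+E_k,\qquad E_k=E_k^T,\qquad E_ky_k=r_k\equiv\sigma_k-H_ky_k . \tag{1-2}$$

Greenstadt [11] proposed to remove the remaining freedom by making $E_k$ as small as possible in some norm. For simplicity he chose the Euclidean norm of $M^{-1/2}EM^{-1/2}$, where $M$ is a positive-definite weight. With subscripts omitted, his solution is

$$E_M=\frac{1}{y^TMy}\Big\{ry^TM+Myr^T-\frac{y^Tr}{y^TMy}\,Myy^TM\Big\}. \tag{1-3}$$

His two methods have $M=H$ and $M=I$. Goldfarb [10] obtained the DFP and BFGS formulas from other weights.

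Does such a correction work because it is small, or because the norm is Euclidean? To find out, we consider the problem

$$\text{minimize }\ \nu(M^{-1/2}EM^{-1/2})\quad\text{subject to}\quad E=E^T,\ \ Ey=r, \tag{1-4}$$

where $\nu$ is any *unitarily invariant* norm, i.e., a norm depending only on the singular values. The chief examples are the Schatten norms $\|\cdot\|_p$, the $\ell_p$ norms of the singular values. The cases $p=1,2,\infty$ are the trace, Euclidean and spectral norms. The length of a vector is written $|\cdot|$.

The convergence theory of least-change methods is due to Broyden, Dennis and Moré [2], and was developed further in [6], [7] and [15]. It depends on an inner product: $H_{k+1}$ is an orthogonal projection of $H_k$, and hence is no farther than $H_k$ from any symmetric matrix obeying the secant condition. Nearest points in other norms lack this property. The trace-determinant measures of [9] and [12] are not norms, but they satisfy a Pythagorean identity of their own. The recent extension to tensors [18] keeps the Euclidean norm. Problem (1-4) itself is classical for the spectral norm [4], [14]. However, we know of no earlier convergence theorem for the iteration built on a non-Euclidean solution of (1-4).

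The outcome is decided by one number. Put $\varphi(s,t)=\nu(\operatorname{diag}(s,t,0,\dots,0))$, scale $\nu$ so that $\varphi(1,1)=1$, and let

$$\omega(t)=\varphi(1+t,1-t)-1,\qquad \kappa=\lim_{t\downarrow0}\omega(t)/t . \tag{1-5}$$

The function $\omega$ is even and convex, and $0\le\omega(t)\le t$ on $[0,1]$. Thus $0\le\kappa\le1$. By homogeneity, $\kappa=0$ exactly when $\varphi$ is differentiable at $(1,1)$. The Schatten norms with $p<\infty$ have $\kappa=0$, and the spectral norm has $\kappa=1$.

We call $x_*$ a *regular minimizer* if $\nabla f(x_*)=0$ and the Hessian is Lipschitz and positive definite on a compact convex neighborhood $B$ of $x_*$. We write $G=\nabla^2f(x_*)$. Two step rules are considered: *unit steps*, for which $\alpha_k=1$, and *exact searches*, which minimize $f$ on the part of the line lying in $B$.

For a fixed weight, and the solution of (1-4) selected in Section 2, we shall prove the following. From starts near $(x_*,G^{-1})$, every norm gives linear convergence, and every norm with $\kappa=0$ gives superlinear convergence (Theorem 1). If $\kappa>0$ and $N\ge3$, there is a quadratic on which arbitrarily good starts give only linear convergence (Theorem 3). Theorem 2 treats the weight $M=H$ for the Schatten norms with $1<p<\infty$.

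**2. The Smallest Correction.** We use three standard facts about unitarily invariant norms [1, Chapters III and IV].

(U1) If, for every $j$, the sum of the $j$ largest singular values of $A$ is at most the corresponding sum for $A'$, then $\nu(A)\le\nu(A')$.

(U2) If $P$ is an orthogonal projector, each singular value of $PAP$ is at most the corresponding singular value of $A$.

(U3) $\operatorname{Tr}(QA)\le\|A\|_1$ for every orthogonal matrix $Q$.

The substitution $x=M^{1/2}x'$ reduces (1-4) to the case $M=I$, which we take first. Write

$$e=y/|y|,\qquad r/|y|=ae+bu,\qquad \eta=|r|/|y|=(a^2+b^2)^{1/2}, \tag{2-1}$$

where $b\ge0$ and $u$ is a unit vector orthogonal to $e$. Let $P$ project onto the span of $y$ and $r$. If $E$ satisfies the constraints, so does $PEP$, and its norm is no larger. A solution of (1-4) is therefore found among the matrices

$$E(z)=a\,ee^T+b\,(eu^T+ue^T)+z\,uu^T . \tag{2-2}$$

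By a *least correction* we always mean $E(z)$ with $z$ minimizing $\nu(E(z))$. If $b=0$ we take $z=0$, and other ties may be broken arbitrarily. For a Schatten norm with $p<\infty$, no solution of (1-4) is excluded. Indeed, $\|PEP\|_p=\|E\|_p$ forces all singular values to agree, by (U2), so that the Euclidean norms agree and $E=PEP$.

For a general weight, transforming back gives

$$E=E_M+z\,\frac{vv^T}{v^TM^{-1}v},\qquad v=r-aMy,\qquad a=\frac{y^Tr}{y^TMy}, \tag{2-3}$$

where the last term is omitted if $v=0$. The norm enters only through the scalar $z$.

**Lemma 1.** *Let $E(z)$ be a least correction. If $ab=0$, then $z=0$, and we put $\theta=0$. If $ab\ne0$, write $z=-\theta a$. Then:*

*(i) $-\min(1,b^2/a^2)\le\theta\le1$.*

*(ii) If $|a|/\eta<\kappa$, then $\theta=1$.*

*(iii) If $\kappa=0$ and $c>0$, there is a $\theta_c\in[0,1)$, depending only on $\nu$ and $c$, such that $\theta\le\theta_c$ whenever $|a|/\eta\ge c$.*

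*(iv) For the Schatten norm with $1<p<\infty$, $\theta$ lies between $0$ and $1-2/p$. For $p=1$, $\theta=-\min(1,b^2/a^2)$.*

*Proof.* We may assume $b>0$. After scaling and changing the signs of $r$ and $u$, we may also assume $\eta=1$ and $a\ge0$. Put $m=(a+z)/2$. The eigenvalues of $E(z)$ in the plane of $e$ and $u$ are $m\pm d$, where

$$d=\big((a-m)^2+b^2\big)^{1/2}=(1-2am+m^2)^{1/2}.$$

As a function of $m$, $d$ has slope less than $1$ in modulus. It decreases for $m<a$ and increases for $m>a$.

The largest singular value is $|m|+d$, and the sum of the singular values is $2\max(|m|,d)$. Both strictly decrease with $m$ where $m<0$. Both strictly increase where $m>a$, and also where $m>d$. A strict decrease in both strictly decreases $\nu$, by (U1) applied to a slightly enlarged multiple of the smaller matrix. Hence a minimizer has $0\le m\le a$ and $m\le d$. This gives $z=0$ if $a=0$. If $a>0$ it gives (i), since $m=a(1-\theta)/2$ and $m\le d$ means $az\le b^2$.

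The norm of $E(z)$ is a convex function $F$ of $m$, and for $0\le m\le d$,

$$F(m)=d\,\big(1+\omega(m/d)\big).$$

Its right derivative at $0$ is $\kappa-a$. If this is positive, $m=0$ is the only minimizer, which proves (ii).

For (iii), let $a\ge c$. Since $\kappa=0$, we can fix $t$, with $0<t\le\min(c,\frac12)$, such that $\omega(2t)\le ct/4$. At $m=t$ we have $\frac12\le d\le1-ct/2$, and so $F(t)\le1-ct/4$. At a minimizer, $F(m)\ge d\ge1-m$. Therefore $m\ge ct/4$, and $1-\theta=2m/a\ge ct/2$.

For (iv), let $1<p<\infty$, and put $t=m/d\in[0,1]$ and $w=(a-m)/d\in[0,1)$. Stationarity of $|d+m|^p+|d-m|^p$ gives

$$(1-w)(1+t)^{p-1}=(1+w)(1-t)^{p-1}.$$

Thus $t<1$ and $\operatorname{artanh}w=(p-1)\operatorname{artanh}t$. As $t+w=a/d>0$, both $t$ and $w$ are positive. Since $(\operatorname{artanh}t)/t$ is increasing, $w/t$ lies between $1$ and $p-1$. The claim follows from $\theta=(w-t)/(w+t)$. For $p=1$ we have $F(m)=d$, which strictly decreases on the admissible interval, so that $m$ is its right endpoint. ∎

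The Euclidean norm gives $z=0$, which is (1-3). The spectral norm gives $z=-a$ when $b>0$, a correction of trace zero.

The trace norm gives the rank-one formula $E=rr^T/(r^Ty)$ whenever the lines through $y$ and $r$ meet at an angle of at most $45^\circ$. At larger angles it gives $z=a$. The convergence theory of the pure rank-one method uses hypotheses on the steps generated [3]. Theorem 1 will need none for this variant.

**3. The Problem of Error Growth.** We continue with $M=I$. Let $A$ be any symmetric matrix with $Ay=\sigma$; for a quadratic $f$ it may be $G^{-1}$. The errors before and after the correction are

$$X=A-H,\qquad X_+=X-E(z), \tag{3-1}$$

so that $Xe=ae+bu$ and $X_+e=0$.

If $z\neq0$, the usual argument fails in every Schatten norm with index $q>1$. Take $N=2$, and let $h=u^TXu$ be large, with sign opposite to that of $z$. Then $\|X_+\|_q=|h|+|z|$, whereas $\|X\|_q=|h|+o(1)$ as $|h|\to\infty$. In particular, the error can grow in the very norm that defines the method.

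The trace norm behaves differently. Write $\theta^+=\max(\theta,0)$ and

$$\Delta=\|X\|_1^2-\|X_+\|_1^2 .$$

**Lemma 2.** *Let $X$ be symmetric with $Xe=ae+bu$, and let $X_+=X-E(-\theta a)$, where $|\theta|\le1$. Then*

$$\Delta\ \ge\ (1-\theta^2)\,a^2+2(1-\theta^+)\,b^2, \tag{3-2}$$

$$\Delta\ \ge\ \eta^2-2|a|\,\|X_+\|_1 . \tag{3-3}$$

*Proof.* We first show that, for any real square matrix $Y$,

$$\|Y\|_1^2\ \ge\ (\operatorname{Tr}Y)^2+|(Y-Y^T)e|^2 . \tag{3-4}$$

Write $(Y-Y^T)e=\beta e'$, where $e'$ is a unit vector orthogonal to $e$. Put $t_1=e^TYe+e'^TYe'$ and $t_2=\operatorname{Tr}Y-t_1$. Let $Q$ rotate the plane of $e$ and $e'$ through an angle $\psi$, and act as $\pm I$ on its complement. With the proper orientation,

$$\operatorname{Tr}(QY)=t_1\cos\psi+\beta\sin\psi\pm t_2 .$$

By (U3), $\|Y\|_1\ge(t_1^2+\beta^2)^{1/2}+|t_2|$, and squaring gives (3-4).

Now put $z=-\theta a$ and $T=\|X_+\|_1$. Since $X_+e=0$, there is a symmetric orthogonal map $S$ of $e^\perp$ with $\operatorname{Tr}(SX_+)=T$. It is the sign of $X_+$, with the value $+1$ on zero eigenvalues. Put $\chi=u^TSu\in[-1,1]$.

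For $j=\pm1$, extend $S$ to an orthogonal matrix $Z_j$ by setting $Z_je=je$, and let $Y=Z_jX$. Then

$$\|Y\|_1=\|X\|_1,\qquad \operatorname{Tr}Y=T+z\chi+ja,\qquad (Y-Y^T)e=b\,(Su-ju).$$

Hence (3-4) gives

$$\|X\|_1^2\ \ge\ (T+z\chi+ja)^2+2b^2(1-j\chi),\qquad j=\pm1 .$$

Average these two inequalities with weights $(1+j\xi)/2$, where $|\xi|\le1$. The result is

$$\|X\|_1^2\ \ge\ (T+z\chi+\xi a)^2+(1-\xi^2)a^2+2b^2(1-\xi\chi).$$

The choice $\xi=\theta\chi$ reduces the first square to $T^2$ and gives (3-2). The choice $\xi=0$ gives (3-3). ∎

For a least correction with $\theta<0$, Lemma 1(i) shows that $\theta^2a^2\le b^2$. Thus (3-2) yields, for the least correction in *any* unitarily invariant norm,

$$\|X_+\|_1^2\ \le\ \|X\|_1^2-(1-\theta^+)\,\frac{|r|^2}{|y|^2}. \tag{3-5}$$

This inequality takes the place of the theorem of Pythagoras. Its last term vanishes when $\theta=1$, and by Lemma 1 it is $\kappa$ that controls whether this happens. The consequences are as follows; the proofs are in the Appendix.

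**Theorem 1.** *Let $x_*$ be a regular minimizer and $M$ a fixed positive-definite weight. There are positive constants $\delta_0$ and $C$, depending only on $f$ and $M$, with $C\delta_0\le\frac12$ and with the following property. Let $H_0$ be symmetric and*

$$\delta\equiv|x_0-x_*|+\|H_0-G^{-1}\|_1\le\delta_0 .$$

*Use least corrections in any unitarily invariant norm, with unit steps or exact searches. Then the iteration is well defined until it reaches $x_*$, if it ever does, and every $H_k$ is positive definite. Moreover:*

*(a) $|x_{k+1}-x_*|\le C\delta\,|x_k-x_*|$.*

*(b) If $\kappa=0$ and the run is infinite, then $|x_{k+1}-x_*|/|x_k-x_*|\to0$.*

*(c) For the Schatten norm with $1\le p<\infty$, and $k\ge1$,*

$$|x_k-x_*|\le\Big(C\delta\sqrt{p/k}\Big)^{k}\,|x_0-x_*| .$$

**Theorem 2.** *For the variable weight $M=H_k$ and the Schatten norm with $1<p<\infty$, all conclusions of Theorem 1 hold, with $\delta_0$ and $C$ depending on $f$ and $p$.*

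The bound in (c) has the form of those proved for BFGS and DFP in [13] and [16]. We do not claim that it is sharp. For $p=2$, the superlinear convergence in these theorems is classical [2], [17]. When $M=H$, formula (2-3) lies in Broyden's family, for which exact searches generate identical points as long as no degeneracy occurs [8]. Theorem 2 is therefore mainly of interest for unit steps.

**4. Examples of Linear Convergence.** We now show that a corner of $\varphi$ at $(1,1)$, however slight, is fatal. The examples are quadratics on which the gradient spirals about an axis, and the error turns with it without shrinking.

**Theorem 3.** *Let $N\ge3$ and $\kappa>0$, and fix the weight $M$. There is a strictly convex quadratic, with minimizer $0$ and Hessian $G$, having the following property. For either step rule there are starts $(x_0,H_0)$ arbitrarily near $(0,G^{-1})$, with $x_0\ne0$, such that*

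$$|M^{-1/2}x_{k+1}|=\mu\,|M^{-1/2}x_k|\qquad\text{for all }k\ge0,$$

*where $\mu\in(0,1)$ depends only on the start.*

*Proof.* We may take $M=I$. It suffices to treat $N=3$, since further coordinates may be adjoined in which $G=H_0=I$ and $x_0=0$. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let

$$f(x)=\tfrac12x^TGx,\qquad G=\operatorname{diag}(\gamma,1,1),\qquad \gamma>64/\kappa^2 .$$

For a small $\mu>0$, define $c$ and $V$ by

$$\begin{aligned}
&\text{unit steps:}&& c=\frac{\gamma+1}{2\gamma},&& V=\frac{1-\mu}{1+\mu c-2c^2};\\
&\text{exact searches:}&& c=\frac{\mu-1}{2},&& V=\frac{2(1-\mu)}{1+\mu}.
\end{aligned} \tag{4-1}$$

In both cases $|c|<1$ and $0<V<4$. Put $\beta=\arccos c$, $\zeta=\mu\exp(i\beta)$, $\rho=(V/\gamma)^{1/2}$, and

$$q=-\mu\,\frac{1+\gamma-2c}{\gamma-1},\qquad \alpha=1-2\mu c-q,\qquad \lambda=\frac{\mu^2+q}{\alpha}. \tag{4-2}$$

Then $\alpha=1+O(\mu)$, and $\lambda=O(\mu)$ is nonzero because $q\le-\mu$. In the first case of (4-1), $\alpha=1$ exactly.

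For $k\ge-1$ define $g_k=(\mu^k,\rho\zeta^k)$, $x_k=G^{-1}g_k$ and $y_k=g_{k+1}-g_k$. For $k\ge0$ define

$$P_k=I-\frac{y_{k-1}y_{k-1}^T}{|y_{k-1}|^2},\qquad H_k=G^{-1}+\lambda P_k . \tag{4-3}$$

We shall verify that these sequences form a run of the method.

*The steps.* With $h_j=1+V\cos j\beta$, we have

$$g_k^TG^{-1}g_l=\gamma^{-1}\mu^{k+l}h_{k-l}.$$

Substitution of (4-1) gives $h_2=\mu h_1$ in both cases, and also $h_1=\mu h_0$ in the second. These identities say, respectively, that

$$y_{k-1}^TG^{-1}g_{k+1}=0,\qquad y_{k-1}^TG^{-1}g_k=0 . \tag{4-4}$$

Since $y_k+\alpha g_k=g_{k+1}+(\alpha-1)g_k$, it follows in both cases that

$$y_{k-1}^TG^{-1}(y_k+\alpha g_k)=0 . \tag{4-5}$$

Consider the polynomial $w^2+(\alpha-1+\Gamma q)w+\Gamma\mu^2$. By (4-2), it equals $(w-\zeta)(w-\bar\zeta)$ for $\Gamma=1$, and $(w-\mu)(w-\gamma\mu)$ for $\Gamma=\gamma$. Applying this to the two components of $g_k$, we find

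$$y_k+\alpha g_k=-G(qg_k+\mu^2g_{k-1})=-G(\alpha\lambda g_k-\mu^2y_{k-1}).$$

By (4-5), the last vector in parentheses is orthogonal to $y_{k-1}$. It is thus unchanged by $P_k$, and equals $\alpha\lambda P_kg_k$. Multiplying by $G^{-1}$ gives

$$x_{k+1}-x_k=-\alpha H_kg_k .$$

In the first case this is a unit step. In the second case it is an exact search, by the second equation of (4-4).

*The corrections.* For $\mu\le\frac13$, the angle between the first axis and the line through $y_k$ has tangent

$$\rho\,|\zeta-1|/(1-\mu)\le2\rho<4/\sqrt\gamma .$$

Hence the angle $\psi$ between the lines through $y_{k-1}$ and $y_k$ satisfies $\sin\psi<8/\sqrt\gamma<\kappa$. Also $\psi\ne0$, because $0<\beta<\pi$.

The error is $X=G^{-1}-H_k=-\lambda P_k$, so that $\eta=|\lambda|\sin\psi$ and $|a|=|\lambda|\sin^2\psi$. Thus $0<|a|/\eta<\kappa$, and Lemma 1(ii) gives $\theta=1$. The correction therefore has trace zero, and it is supported on the plane spanned by $y_{k-1}$ and $y_k$.

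This plane is invariant under $X$. On it $X$ has trace $-\lambda$, and on its normal $X$ acts as $-\lambda$. The new error shares these properties and annihilates $y_k$. It must be $-\lambda P_{k+1}$, in agreement with (4-3).

Finally, $|x_{k+1}|=\mu|x_k|$, and $H_0\to G^{-1}$ as $\mu\to0$. Multiplying all the $x_k$ by a small constant leaves the matrices unchanged and brings $x_0$ as near to $0$ as we please. ∎

For the spectral norm, failure is not confined to special starts. Take $N=2$, $M=I$, unit steps and any strictly convex quadratic, and let $H_0-G^{-1}$ be small and definite. Then *no infinite run is Q-superlinear*.

To see this, note that $H_1=G^{-1}+\lambda P_1$ with $\lambda\ne0$, where $P_k$ is defined from the run as in (4-3). A later correction either has trace zero or makes $H$ exact, and the second alternative ends the run. So (4-3) holds for all $k\ge1$, with the same $\lambda$.

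Superlinear convergence would give $\eta_k\to0$, since $r_k=-H_kg_{k+1}$. The angle between the lines through $y_{k-1}$ and $y_k$ would then tend to zero. So would the angle between the lines through $y_{k-1}$ and $g_{k+1}$, since $y_{k+1}=-g_{k+1}+o(|g_{k+1}|)$. But $g_{k+1}=-\lambda GP_kg_k$, so that $y_{k-1}^TG^{-1}g_{k+1}=0$, a contradiction.

**5. Conclusions.** For $N\ge3$, a fixed weight and either step rule, the answer to our question is complete. *Least corrections in a unitarily invariant norm give local superlinear convergence at every regular minimizer if and only if $\kappa=0$.*

Smallness of the correction is by itself enough for local linear convergence. Superlinear convergence needs neither an inner product nor strict convexity, nor smoothness of $\varphi$ anywhere except at $(1,1)$. On the other hand, the norm $\|E\|_2+\epsilon\|E\|_\infty$ fails for every $\epsilon>0$.

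Several questions are not settled here. For $M=H$ we have treated only the Schatten norms with $1<p<\infty$. For $N=2$ we have not classified the norms with $\kappa>0$. The convergence theorems are local, and no numerical comparison of the norms has been made.

## APPENDIX

### Proof of Theorems 1 and 2

The outline is the bounded-deterioration argument of [2] and [5], with Lemma 2 replacing orthogonality. The use of the arithmetic-geometric mean inequality follows [13] and [16].

*Proof of Theorem 1.* A linear change of variables makes $M=I$ and affects only the constants. Below, $C,C_1,C_2$ denote constants depending only on $f$. Put

$$\varepsilon_k=|x_k-x_*|,\qquad D_k=\|H_k-G^{-1}\|_1,\qquad \tilde x_k=x_k+s_k .$$

Suppose that $\varepsilon_k$ and $D_k$ are small and $\varepsilon_k\neq0$. Then $H_k$ is positive definite, and $H_k$ and $H_k^{-1}$ are bounded. Since $g_k=G(x_k-x_*)+O(\varepsilon_k^2)$,

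$$|\tilde x_k-x_*|\le C(D_k+\varepsilon_k)\varepsilon_k ,$$

and so $\tilde x_k\in B$. Under either step rule, $x_{k+1}\in B$ and $f(x_{k+1})\le f(\tilde x_k)$. On $B$, $f(x)-f(x_*)$ lies between two positive multiples of $|x-x_*|^2$. Hence

$$\varepsilon_{k+1}\le C|\tilde x_k-x_*|\le C_1(D_k+\varepsilon_k)\varepsilon_k\le\tfrac12\varepsilon_k . \tag{A1}$$

In particular $\sigma_k\ne0$. Let

$$G_k=\int_0^1\nabla^2f(x_k+t\sigma_k)\,dt .$$

Then $y_k=G_k\sigma_k\ne0$ and $G_k=G+O(\varepsilon_k)$. We apply Section 3 with $A=G_k^{-1}$, putting $X_k=G_k^{-1}-H_k$ and $X_k^+=G_k^{-1}-H_{k+1}$. These satisfy

$$\big|\,\|X_k\|_1-D_k\big|\le C_2\varepsilon_k,\qquad \big|\,\|X_k^+\|_1-D_{k+1}\big|\le C_2\varepsilon_k . \tag{A2}$$

By (3-5), $\|X_k^+\|_1\le\|X_k\|_1$, and so $D_{k+1}\le D_k+2C_2\varepsilon_k$. If $\delta_0$ is small enough, induction with (A1) now gives

$$\varepsilon_k\le2^{-k}\varepsilon_0,\qquad D_k\le D_0+4C_2\varepsilon_0\le C\delta \tag{A3}$$

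throughout the run. The smallness assumed above therefore persists, and (a) follows from (A1).

Next, let $\Delta_k=\|X_k\|_1^2-\|X_k^+\|_1^2\ge0$. By (A2) and (A3),

$$\Delta_k\le D_k^2-D_{k+1}^2+C\delta\varepsilon_k ,$$

whence

$$\sum_k\Delta_k\le C\delta^2 . \tag{A4}$$

We also need a sharper form of (A1). We have $(H_kG_k-I)\sigma_k=-r_k$, and $s_k$ is parallel to $\sigma_k$. Therefore

$$|H_k(g_k+G_ks_k)|=|(H_kG_k-I)s_k|\le C\eta_k|s_k| .$$

Moreover $|s_k|\le C\varepsilon_k$, and $\nabla f(\tilde x_k)=g_k+G_ks_k+O(\varepsilon_k^2)$. Since $H_k^{-1}$ is bounded and $|\tilde x_k-x_*|\le C|\nabla f(\tilde x_k)|$, the first inequality of (A1) gives

$$\varepsilon_{k+1}\le C(\eta_k+\varepsilon_k)\,\varepsilon_k . \tag{A5}$$

To prove (b), it is now enough to show that $\eta_k\to0$. Suppose instead that $\eta_k\ge\eta_*>0$ along a subsequence. By (A4), $\Delta_k\to0$. By (3-3),

$$\eta_k^2\le\Delta_k+C\delta|a_k| ,$$

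so that $|a_k|$ is eventually bounded away from zero along the subsequence. Since $\eta_k\le\|X_k\|_1\le C\delta$, we have $|a_k|/\eta_k\ge c$ there, for some $c>0$. Lemma 1(iii) gives $\theta_k^+\le\theta_c<1$; this also holds when $b_k=0$, since then $\theta_k=0$. But now (3-5) gives $\Delta_k\ge(1-\theta_c)\eta_*^2$, which contradicts $\Delta_k\to0$.

For (c), Lemma 1(iv) gives $1-\theta_k^+\ge1/p$. By (3-5), (A3) and (A4),

$$\sum_k(\eta_k+\varepsilon_k)^2\le Cp\,\delta^2 .$$

Multiplying the inequalities (A5) and using the arithmetic-geometric mean inequality, we obtain

$$\frac{\varepsilon_k}{\varepsilon_0}\le\Big(\frac Ck\sum_{j<k}(\eta_j+\varepsilon_j)^2\Big)^{k/2}\le\Big(\frac{Cp\,\delta^2}{k}\Big)^{k/2}.$$

This is (c). ∎

*Proof of Theorem 2.* With $M=H$, the matrix in (1-4) has the same eigenvalues as $H^{-1}E$. The method is therefore invariant under linear changes of variables.

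We first obtain a substitute for (3-5). Take coordinates in which $A=I$, and scale so that $y=\sigma=e$. Then $H=I-X$ and $r=Xe=ae+bu$. Suppose that $\tau=\|X\|_1\le\frac12$. The quantities called $a$ and $v$ in (2-3) now have the values

$$a_H=\frac{a}{1-a},\qquad v=\frac{b\,u}{1-a}.$$

The correction (2-3) is thus supported on the plane of $e$ and $u$, and it maps $e$ to $r$. It equals $E(z_1+z_2)$ in the notation of (2-2), where

$$z_1=\frac{z}{u^TH^{-1}u},\qquad z_2=u^TE_Hu=-\frac{(2+a_H)\,b^2}{1-a}.$$

Here $z$ is the scalar in (2-3), and $z=0$ if $b=0$.

Put $\theta_p=|1-2/p|<1$ and $\theta'=(1+\theta_p)/2$. Lemma 1(iv) gives $|z|\le\theta_p|a_H|$. Hence, for $\tau$ sufficiently small in terms of $p$,

$$|z_1|\le\theta_p\,\frac{1+\tau}{1-\tau}\,|a|\le\theta'|a|,\qquad |z_2|\le6b^2 .$$

Inequality (3-2), applied with $z_1$, yields

$$\|X-E(z_1)\|_1^2\le\tau^2-(1-\theta')\eta^2 .$$

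The term $z_2uu^T$ changes the trace norm by at most $6b^2$, and $b\le\eta\le\tau$. Therefore, again for small $\tau$,

$$\|X_+\|_1^2\le\tau^2-(1-\theta'-12\tau-36\tau^2)\,\eta^2\le\|X\|_1^2-\tfrac12(1-\theta')\,\eta^2 . \tag{A6}$$

Now choose the variables so that $G=I$, and repeat the proof of Theorem 1 with

$$X_k=I-G_k^{1/2}H_kG_k^{1/2},\qquad X_k^+=I-G_k^{1/2}H_{k+1}G_k^{1/2}.$$

These are the errors in the coordinates $G_k^{1/2}x$, in which $y_k$ and $\sigma_k$ coincide. So (A6) applies to them. In particular $X_k^+$ is small, and $H_{k+1}$ is bounded.

Since $G_k^{1/2}=I+O(\varepsilon_k)$, the estimates (A2) remain valid, and the value of $\eta$ in these coordinates is within a constant factor of $\eta_k$. Thus (A1)–(A5) hold as before, with $\delta_0$ depending also on $p$. Finally, (A4) and (A6) give $\sum_k\eta_k^2\le C\delta^2$, with $C$ depending on $f$ and $p$. Conclusions (b) and (c) follow from (A5). ∎
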